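# The Price of Strategy-Proofness in Robust Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

On the real line, the median is both a strategy-proof facility location mechanism and an optimal estimator of a Gaussian mean in the presence of outliers. In $d$ dimensions, the known solutions to these two problems differ. With an $\alpha$ fraction of outliers, the coordinate-wise median is strategy-proof but has error of order $\alpha\sqrt d$, while the best robust estimators have error $O(\alpha)$. Zampetakis and Zhang (2023) showed that robust estimators are approximately strategy-proof. We prove that they cannot be made exactly strategy-proof, and we determine how close they can come. Our results for $n$ agents are as follows:

(i) Every randomized, Bayesian strategy-proof mechanism has root-mean-square error $\Omega(\alpha\sqrt d)$ on a contaminated Gaussian. Hence the coordinate-wise median is minimax optimal among truthful mechanisms, up to a universal constant. The bound persists if agents may gain $0.99\sqrt d/n$ by lying.

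(ii) For distributions with bounded covariance and mechanisms with bounded output, an error of order $\alpha\sqrt d$ occurs with probability $\Omega(\alpha)$, however many agents there are.

(iii) There is a mechanism with the optimal, dimension-free dependence on $\alpha$ in which no agent gains more than $42\sqrt d/n$ at any profile. Thus dimension-free robustness becomes possible at incentive level $\Theta(\sqrt d/n)$.

## 1 INTRODUCTION

In single-facility location, $n$ agents report points in $\mathbb R^d$, a mechanism selects one point, and each agent pays its distance to that point. When the agents are drawn from a distribution, the mechanism is also an estimator of the center of that distribution. It then faces two demands. It should be *strategy-proof*, so that no agent profits from a false report. It should also be *robust*, so that a small group of atypical agents cannot move the facility far from the center.

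In one dimension the median meets both demands (Moulin, 1980; Huber, 1964). Its coordinate-wise extension remains strategy-proof, but an $\alpha$ fraction of outliers can shift every coordinate by order $\alpha$. The total error on a standard Gaussian is then of order $\alpha\sqrt d$. Removing this factor of $\sqrt d$ is the main achievement of high-dimensional robust statistics. The Tukey median has error $O(\alpha+\sqrt{d/n})$ (Chen et al., 2018), and polynomial-time algorithms come close to it (Lai et al., 2016; Diakonikolas et al., 2019).

Zampetakis and Zhang (2023) proposed using such estimators as mechanisms. They showed that the gain from a lie is at most twice the estimation error, which for Gaussians gives a bound of order $\sqrt{d/n}$ at best. They also showed that one particular estimator, the Lugosi–Mendelson median, is not exactly strategy-proof. This leaves open whether a better construction could do in high dimensions what the median does on the line. Randomized and Bayesian mechanisms are natural places to look, since the classical characterization theorems do not cover them. We therefore ask:

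*Is there a strategy-proof mechanism with dimension-free robustness? If not, how small can the incentive to lie be?*

### 1.1 Our Contributions

We answer the first question in the negative and the second up to a constant factor. The agents are drawn from $(1-t)\mathcal N(\mu,\Sigma)+tQ$, where $t\le\alpha$ and $Q$ is unknown. The outliers are real agents whose preferences happen to be atypical, so strategy-proofness applies to them too.

**An impossibility theorem.** Our main result assumes no anonymity, continuity, unanimity or equivariance. The mechanism may be randomized and may know $\Sigma$ and $\alpha$.

**Theorem 1.1** (Informal; see Theorem 4.1 and Corollary 4.3). *Among mechanisms in which no agent can gain more than $0.99\sqrt{\operatorname{Tr}\Sigma}/n$ in expectation, the minimax root-mean-square error is*
$$\Theta\Big(\sqrt{\operatorname{Tr}\Sigma}\,\big(\alpha+1/\sqrt n\big)\Big).$$
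*It is attained by the coordinate-wise median, which is exactly strategy-proof.*

Without incentive constraints, outliers cost only $\alpha\sqrt{\|\Sigma\|}$. Strategy-proofness thus replaces the largest eigenvalue by the trace, and so forfeits the whole improvement of modern robust estimators over the coordinate-wise median.

The proof rests on the following idea. An accurate estimator must let a typical report pull the facility about $\sqrt d/n$ toward itself. An outlier can obtain that pull by posing as a typical agent who lies in roughly its own direction. A truthful mechanism must therefore grant every outlier a comparable pull. Since the mechanism is nonlinear, it might try to grant each pull separately while cancelling their sum. We rule this out by turning the incentive constraint into a differential inequality for the bias, which has no small solution.

**Nearby outliers and constant probability.** Theorem 1.1 uses distant outliers and a second moment. We also give a lower bound on the expected distance to $\mu$ for a mixture of two unit Gaussians at distance $O(\sqrt d)$ (Theorem 5.2). It leads to the following.

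**Theorem 1.2** (Informal; see Theorem 5.3). *Suppose that a mechanism stays in the convex hull of the reports and that no agent can gain more than $\sqrt d/(4n)$. For every $n$, there is an $\alpha$-contaminated distribution with bounded covariance on which the error is $\Omega(\alpha\sqrt d)$ with probability $\Omega(\alpha)$.*

**A matching mechanism.** A constant factor more slack removes the obstruction.

**Theorem 1.3** (Informal; see Theorem 6.2). *There is a mechanism with error $O\big(\sqrt{\|\Sigma\|}\,(\alpha+\sqrt{(d+\log n)/n})\big)$ in which no agent can gain more than $42\sqrt{\operatorname{Tr}\Sigma}/n$, whatever the others report.*

For a single deviating agent, this improves the incentive bound of Zampetakis and Zhang by a factor of order at least $\sqrt n$, and it holds in dominant strategies.

### 1.2 Related Work

**Strategy-proof facility location.** Deterministic strategy-proof rules in the plane were characterized, under further axioms, by Kim and Roush (1984) and Peters et al. (1992). Jia (2026) shows in every dimension that a deterministic, anonymous, unanimous, translation-equivariant strategy-proof rule with bounded individual influence takes coordinate-wise order statistics. An error of order $\alpha\sqrt d$ can be read off for that class. The characterization does not apply to randomized, Bayesian or approximately truthful mechanisms.

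For the social cost, Gravin and Jia (2025) show that the coordinate-wise median is a constant approximation, and Barak (2026) shows that randomization strictly helps in the plane. Caragiannis et al. (2016) study truthful estimation on the line. El-Mhamdi et al. (2023) quantify the manipulability of the geometric median.

**Robust statistics.** The error $\alpha\sqrt d$ was known for particular rules, including the geometric median (Lai et al., 2016). Chakraborty et al. (2026) and Iverson et al. (2026) prove lower bounds on the sensitivity of accurate estimators. Such bounds do not by themselves constrain incentives: the coordinate-wise median has sensitivity of order $\sqrt d/n$ and offers no gain from lying.

**Techniques.** The identities in Section 3 are a form of the fingerprinting lemma from differential privacy (Bun et al., 2014; Dwork et al., 2015; Kamath et al., 2019). We combine them with the prior familiar from the van Trees inequality (Gill and Levit, 1995). Our new step is to apply them to two populations and link the two through an incentive constraint. The resampling in Theorem 5.3 resembles the extraction argument of Jia (2026). Our mechanism uses minimum-distance estimation (Donoho and Liu, 1988) and averaged Steiner points of level sets, an idea from convex body chasing (Sellke, 2020; Argue et al., 2020).

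## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive universal constants that may change between occurrences. Throughout, $\Sigma$ is positive definite and
$$\sigma=\sqrt{\operatorname{Tr}\Sigma}.$$
For a profile $X=(x_1,\dots,x_n)$, let $\operatorname{med}(X_v)$ be the left median of the numbers $\langle v,x_i\rangle$. Let $\operatorname{CM}(X)$ be the coordinate-wise median. The standard normal distribution function satisfies $\Phi(s)\ge 1/2+s/3$ for $s\in[0,1]$.

### 2.1 Mechanism Design

A mechanism $f$ maps each profile, measurably, to a random point of $\mathbb R^d$. Expectations include its randomness.

**Definition 2.1** ($\varepsilon$-strategy-proofness). *A mechanism $f$ is $\varepsilon$-strategy-proof if, for all $i$, $x$, $x'$ and $x_{-i}$,*
$$\mathbb E\|f(x,x_{-i})-x\|\le\mathbb E\|f(x',x_{-i})-x\|+\varepsilon .$$
*It is Bayesian $\varepsilon$-strategy-proof for a distribution $\mathcal D$ if, for all $i,x,x'$, this holds on average over $x_{-i}\sim\mathcal D^{n-1}$.*

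The first property implies the second for every $\mathcal D$. The second is the case $k=1$ of the Bayesian $(\varepsilon,k)$-group strategy-proofness of Zampetakis and Zhang (2023). The rule $\operatorname{CM}$ is $0$-strategy-proof, since a lie cannot bring any coordinate closer to the liar.

**Definition 2.2** (bounded mechanism). *A mechanism is bounded if $\|f(X)\|\le2\max_i\|x_i\|$ almost surely, for every $X$.*

Any mechanism that stays in the convex hull of the reports is bounded. We assume boundedness only where we say so.

### 2.2 Contaminated Gaussians

**Definition 2.3** (robust error). *Let $\mathcal H_\alpha$ consist of the pairs $(\mathcal D,\mu)$ with*
$$\mathcal D=(1-t)\mathcal N(\mu,\Sigma)+tQ,\qquad 0\le t\le\alpha,\qquad \mathbb E_{x\sim Q}\|x-\mu\|^2\le(10^4n\sigma)^2 .$$
*The robust error of $f$ is*
$$\operatorname{err}_\alpha(f)=\sup_{(\mathcal D,\mu)\in\mathcal H_\alpha}\big(\mathbb E_{X\sim\mathcal D^n}\|f(X)-\mu\|^2\big)^{1/2}.$$

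Some bound on $Q$ is needed to keep the error finite, because with probability $t^n$ every agent is an outlier. Any larger polynomial in $n$ would serve equally well.

## 3 THE INFLUENCE OF A SINGLE REPORT

Our lower bounds use mixtures of two Gaussians. Fix a scale $R\ge1$, and for $\theta=(t,\mu,z)$ let
$$\mathcal D_\theta=(1-t)\,\mathcal N(\mu,\Sigma)+t\,\mathcal N(Rz,R^2\Sigma),\qquad 0<t\le\alpha\le\tfrac12,\quad\|\mu\|,\|z\|\le\sigma. \tag{3.1}$$
To sample a profile, draw independent $g_i\sim\mathcal N(0,\Sigma)$, and put each agent in a set $J$ independently with probability $t$. Agents in $J$ are at $R(z+g_i)$ and the others are at $\mu+g_i$. Let $Y$ be the resulting facility.

For a function $\varphi(y,g)$, define
$$\begin{aligned}
\mathsf{In}[\varphi]&=\sum_{i=1}^n\mathbb E\,\varphi\big(f(\mu+g,x_{-i}),g\big)=\frac1{1-t}\,\mathbb E_\theta\sum_{i\notin J}\varphi(Y,g_i),\\
\mathsf{Out}[\varphi]&=\sum_{i=1}^n\mathbb E\,\varphi\big(f(R(z+g),x_{-i}),g\big)=\frac1t\,\mathbb E_\theta\sum_{i\in J}\varphi(Y,g_i),
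\end{aligned} \tag{3.2}$$
where $g\sim\mathcal N(0,\Sigma)$ is independent of $x_{-i}\sim\mathcal D_\theta^{n-1}$. For an outlier at $R(z+g)$, $\mathsf{Out}$ describes the truthful report and $\mathsf{In}$ describes the lie $\mu+g$. This is the only lie we need for these mixtures.

For the lower bounds we may rotate coordinates so that $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. For a vector field $F$, write
$$\operatorname{div}_uF=\sum_j\sigma_j^2\,\frac{\partial F_j}{\partial u_j}.$$

**Lemma 3.1.** *Let $a:\mathbb R^d\to\mathbb R$ and $\ell:\mathbb R^d\to\mathbb R^d$ be fixed functions such that $\mathbb E_\theta|a(Y)|$ and $\mathbb E_\theta\|\ell(Y)\|^2$ are bounded over (3.1). In the interior of the parameter set, $\mathbb E_\theta\ell(Y)$ is smooth, its first derivatives in $\mu$ and $z$ are bounded, and*
$$\begin{aligned}
\partial_t\,\mathbb E_\theta a(Y)&=\mathsf{Out}[a(y)]-\mathsf{In}[a(y)],\\
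\operatorname{div}_\mu\mathbb E_\theta\ell(Y)&=(1-t)\,\mathsf{In}[\langle\ell(y),g\rangle],\\
\operatorname{div}_z\mathbb E_\theta\ell(Y)&=t\,\mathsf{Out}[\langle\ell(y),g\rangle].
\end{aligned}$$

*Proof.* The measure $\mathcal D_\theta^n$ is a polynomial in $t$, and the first identity is the product rule.

Given $J$, the profile follows a Gaussian exponential family whose natural parameter is linear in $(\mu,z)$. We may therefore differentiate under the integral. The scores for $\mu_j$ and $z_j$ are $\sum_{i\notin J}g_{ij}/\sigma_j^2$ and $\sum_{i\in J}g_{ij}/\sigma_j^2$, respectively. Averaging over $J$ and using (3.2) gives the other two identities. Cauchy–Schwarz bounds the derivatives. □

The next lemma says that a small vector field has small divergence on average. For $\kappa\in(0,1]$, let $\Pi_\kappa$ be the distribution on the box $\prod_j(-\kappa\sigma_j,\kappa\sigma_j)$ with density
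$$p(u)=\prod_j\frac1{\kappa\sigma_j}\cos^2\Big(\frac{\pi u_j}{2\kappa\sigma_j}\Big).$$
Every point of the box has norm less than $\kappa\sigma$.

**Lemma 3.2.** *Let $F$ be a smooth vector field on the box, with bounded first derivatives and $\|F\|\le M$. Then $|\mathbb E_{u\sim\Pi_\kappa}\operatorname{div}_uF|\le\pi M\sigma/\kappa$.*

*Proof.* The density vanishes on the boundary, so integration by parts gives $\mathbb E\operatorname{div}_uF=-\mathbb E\langle F,\Sigma\nabla\log p\rangle$. Direct integration gives $\mathbb E(\partial_j\log p)^2=\pi^2/(\kappa\sigma_j)^2$. Hence $\mathbb E\|\Sigma\nabla\log p\|^2=\pi^2\sigma^2/\kappa^2$, and the claim follows from Cauchy–Schwarz. □

## 4 STRATEGY-PROOF MECHANISMS ARE NOT ROBUST

### 4.1 The Lower Bound

We now prove the main theorem. The outliers are far away, so their costs are nearly linear in the facility location. They are also easy to recognize. Only their incentives prevent the mechanism from discarding them.

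**Theorem 4.1** (price of strategy-proofness). *Let $n,d\ge1$, $\alpha\in(0,1/2]$, $\xi\in(0,1]$ and $R=16n/\xi$. Suppose that $f$ is Bayesian $\varepsilon$-strategy-proof for every mixture (3.1), with $\varepsilon\le(1-\xi)\sigma/n$. Then*
$$\sup_\theta\big(\mathbb E_\theta\|Y-\mu\|^2\big)^{1/2}\ \ge\ \frac{\xi^{3/2}}{56}\,\alpha\sigma .$$

*Proof.* Let $r$ be the supremum. We may assume $r\le\sigma$, so that $\mathbb E_\theta\|Y\|^2\le4\sigma^2$. The bias $b(\theta)=\mathbb E_\theta Y-\mu$ satisfies $\|b\|\le r$. Set $\kappa=\sqrt\xi$, and consider only parameters with $\|z\|<\kappa\sigma$.

*Step 1: the incentive constraint.* For all $u,y\in\mathbb R^d$,
$$R\|u\|^2-\langle y,u\rangle\ \le\ \|u\|\,\|y-Ru\|\ \le\ R\|u\|^2-\langle y,u\rangle+\frac{\|y\|^2}{2R}. \tag{4.1}$$
The left inequality is Cauchy–Schwarz. The right one is $\|u\|\|y-Ru\|\le\frac12\big(R\|u\|^2+\|y-Ru\|^2/R\big)$.

Put $u=z+g$. An agent at $Ru$ gains at most $\varepsilon$ by reporting $\mu+g$. Multiply this constraint by $\|u\|$, average over $g$, and sum over the agents. Apply the left side of (4.1) to the truthful report and the right side to the lie. We get
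$$\mathsf{Out}[\langle y,z+g\rangle]\ \ge\ \mathsf{In}[\langle y,z+g\rangle]-\frac{\mathsf{In}[\|y\|^2]}{2R}-n\varepsilon\,\mathbb E\|z+g\| .$$
By (3.2), $\mathsf{In}[\|y\|^2]\le8n\sigma^2$, so the first subtracted term is at most $\xi\sigma^2/4$. The second is at most $(1-\xi)\sqrt{1+\xi}\,\sigma^2\le(1-\xi/2)\sigma^2$. Therefore
$$\mathsf{Out}[\langle y,z+g\rangle]-\mathsf{In}[\langle y,z+g\rangle]\ \ge\ -(1-\xi/4)\,\sigma^2. \tag{4.2}$$

*Step 2: a differential inequality.* Since $\mathbb E_\theta Y=\mu+b$ and $\operatorname{div}_\mu\mu=\sigma^2$, Lemma 3.1 gives
$$\begin{aligned}
\mathsf{Out}[\langle y,z\rangle]-\mathsf{In}[\langle y,z\rangle]&=\langle\partial_tb,z\rangle,\\
\mathsf{Out}[\langle y,g\rangle]&=\frac{\operatorname{div}_zb}{t},\\
\mathsf{In}[\langle y,g\rangle]&=\frac{\sigma^2+\operatorname{div}_\mu b}{1-t}.
\end{aligned}$$
Substitute these into (4.2), use $\sigma^2/(1-t)\ge\sigma^2$, and multiply by $t$:
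$$t\,\langle\partial_tb,z\rangle+\operatorname{div}_zb-\frac t{1-t}\operatorname{div}_\mu b\ \ge\ \frac{\xi\sigma^2}4\,t. \tag{4.3}$$

*Step 3: averaging.* Integrate (4.3) over $t\in(0,\alpha)$, and average over independent $\mu\sim\Pi_1$ and $z\sim\Pi_\kappa$. The right side becomes $\xi\sigma^2\alpha^2/8$.

On the left, $\int_0^\alpha t\,\partial_tb\,dt=\alpha\,b|_{t=\alpha}-\int_0^\alpha b\,dt$, so the first term contributes at most $2\alpha r\kappa\sigma$. By Lemma 3.2, the second contributes at most $\pi\alpha r\sigma/\kappa$. The third contributes at most $\pi\alpha r\sigma/2$, by the same lemma and $\int_0^\alpha\frac t{1-t}dt\le\alpha^2\le\alpha/2$. Thus
$$\frac{\xi\sigma^2\alpha^2}8\le\Big(2\kappa+\frac\pi\kappa+\frac\pi2\Big)\alpha r\sigma\le\frac{7\alpha r\sigma}{\kappa},$$
which rearranges to the claim. □

The theorem also limits mechanisms with money. If a mechanism is truthful with payments in an interval of length $\varepsilon$, then it is $\varepsilon$-strategy-proof without them. Payments in a range shorter than $0.99\sigma/n$ per agent therefore do not help.

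### 4.2 Optimality of the Coordinate-Wise Median

The matching upper bound is a standard calculation, which we include in Appendix A.

**Lemma 4.2.** *Let $\alpha\le1/4$, $(\mathcal D,\mu)\in\mathcal H_\alpha$, $X\sim\mathcal D^n$ and $Z=\operatorname{CM}(X)-\mu$. Then*
$$\mathbb E\|Z\|^2\le C\sigma^2(\alpha^2+1/n)\qquad\text{and}\qquad\mathbb E(\|Z\|^2-\sigma^2)_+\le C\sigma^2/n .$$

**Corollary 4.3** (minimax error of truthful mechanisms). *Let $0<\alpha\le1/4$ and $0\le\varepsilon\le0.99\sigma/n$. Over all mechanisms that are Bayesian $\varepsilon$-strategy-proof for every distribution in $\mathcal H_\alpha$,*
$$\inf_f\operatorname{err}_\alpha(f)=\Theta\big(\sigma(\alpha+1/\sqrt n)\big),$$
*with universal constants. The coordinate-wise median attains this rate.*

*Proof.* Take $\xi=0.01$, so that $R=1600n$. The outliers in (3.1) satisfy $\mathbb E\|x-\mu\|^2\le((R+1)^2+R^2)\sigma^2\le(10^4n\sigma)^2$. These mixtures thus belong to $\mathcal H_\alpha$, and Theorem 4.1 gives $\operatorname{err}_\alpha(f)\ge c\alpha\sigma$.

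The minimax squared error for an uncontaminated Gaussian mean is $\sigma^2/n$, so also $\operatorname{err}_\alpha(f)\ge\sigma/\sqrt n$. Lemma 4.2 gives the upper bound. □

## 5 NEARBY OUTLIERS AND CONSTANT PROBABILITY

Theorem 4.1 leaves open whether the error comes only from distant outliers or rare events. To address this, we take $\Sigma=I$ and $R=1$ in this section. The prior is then
$$\mathcal D_\theta=(1-t)\mathcal N(\mu,I)+t\,\mathcal N(z,I),\qquad0<t\le\alpha,\quad\|\mu\|,\|z\|\le\sqrt d. \tag{5.1}$$

### 5.1 A Mixture of Two Unit Gaussians

Costs are no longer close to linear in the facility, so we linearize in the agent's noise instead. Let $s(w)=\sqrt{d+\|w\|^2}$, and define $q_z$ by
$$\|z+g-y\|-\|z+g\|=a_z(y)-\langle\ell_z(y),g\rangle+q_z(y,g), \tag{5.2}$$
where
$$a_z(y)=s(z-y)-s(z),\qquad\ell_z(y)=\nabla s(z)-\nabla s(z-y).$$
We have $\nabla s=w/s$ and $\Delta s=(d-1)/s+d/s^3$. For $d\ge4$, the functions $s$, $\nabla s$ and $\Delta s$ are Lipschitz with constants $1$, $1/\sqrt d$ and $2$, respectively. Moreover, $\Delta s(w)\ge(d-1)/\sqrt{5d}\ge\sqrt d/3$ when $\|w\|\le2\sqrt d$.

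The following lemma, proved in Appendix B, controls the total remainder over many agents.

**Lemma 5.1.** *Let $g_1,\dots,g_n\sim\mathcal N(0,I)$ be independent. Independently, let $J$ contain each index with probability $p$. For any $z$ and any random vector $Y$ with $\mathbb E\|Y\|\le M$, which may depend on all these variables,*
$$\mathbb E\Big|\sum_{i\in J}q_z(Y,g_i)\Big|\le C\Big(1+\frac{pn}d\Big)M+C\sqrt{M\sqrt d\cdot\frac{pn}d}.$$

**Theorem 5.2** (expected distance). *Let $d\ge4$ and $\alpha\in(0,1/2]$. If $f$ is Bayesian $\varepsilon$-strategy-proof for every mixture (5.1), with $\varepsilon\le\sqrt d/(4n)$, then for some $\theta$,*
$$\mathbb E_\theta\|Y-\mu\|\ge c\,\alpha\sqrt d\,\min\{1,d/n\}.$$

*Proof.* Let $\gamma>0$ be a small universal constant, and put $M=\gamma\alpha\sqrt d\min\{1,d/n\}$. Suppose for contradiction that $\mathbb E_\theta\|Y-\mu\|\le\gamma M$ for all $\theta$. Draw $z\sim\Pi_1$ and $\mu\sim\Pi_\rho$ independently, where $\rho=M/(2\sqrt d)$. For these parameters, $\mathbb E_\theta\|Y\|\le M$.

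Define $A(\theta)=\mathbb E_\theta a_z(Y)$ and $\Lambda(\theta)=\mathbb E_\theta\ell_z(Y)$. The Lipschitz bounds give
$$|A|\le M,\qquad\|\Lambda\|\le M/\sqrt d,\qquad\|\Lambda-\ell_z(\mu)\|\le\gamma M/\sqrt d. \tag{5.3}$$
Since $\ell_z$ is bounded, Lemma 3.1 applies. Accounting for the explicit dependence of $\ell_z$ on $z$, it gives
$$t\,\mathsf{Out}[\langle\ell_z,g\rangle]=\operatorname{div}_z\Lambda-\mathbb E_\theta[\Delta s(z)-\Delta s(z-Y)]\le\operatorname{div}_z\Lambda+2M .$$
Lemma 5.1, applied with $p=t$ and with $p=1-t$, gives
$$t\,|\mathsf{Out}[q_z]|\le C\sqrt\gamma\,\alpha\sqrt d,\qquad|\mathsf{In}[q_z]|\le C\sqrt\gamma\,\sqrt d .$$

An agent at $z+g$ gains at most $\varepsilon$ by reporting $\mu+g$. Hence $\mathsf{Out}-\mathsf{In}$, applied to (5.2), is at most $n\varepsilon\le\sqrt d/4$. Multiplying by $t$ and using Lemma 3.1 with the bounds above, we obtain
$$\frac t{1-t}\operatorname{div}_\mu\Lambda\ \le\ \frac{t\sqrt d}4-t\,\partial_tA+\operatorname{div}_z\Lambda+2M+C\sqrt\gamma\,\alpha\sqrt d. \tag{5.4}$$

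Now average over $\mu$ and $z$. We have $\operatorname{div}_\mu\ell_z(\mu)=\Delta s(z-\mu)\ge\sqrt d/3$. Lemma 3.2 and (5.3) therefore give
$$\mathbb E\operatorname{div}_\mu\Lambda\ge\Big(\frac13-2\pi\gamma\Big)\sqrt d,\qquad|\mathbb E\operatorname{div}_z\Lambda|\le\pi M .$$
Also $|\int_0^\alpha t\,\partial_tA\,dt|\le2\alpha M$. Integrating (5.4) over $t\in(0,\alpha)$ and dividing by $\alpha^2\sqrt d/2$ yields
$$\tfrac13-2\pi\gamma\le\tfrac14+C\sqrt\gamma .$$
This is false for sufficiently small $\gamma$. □

### 5.2 Bounded Covariance and Any Number of Agents

The bound in Theorem 5.2 weakens once $n$ exceeds $d$. This loss disappears for the class of distributions with bounded covariance. On that class, robust estimators have error $O(\sqrt\alpha+\sqrt{(d+\log(1/\delta))/n})$ with probability $1-\delta$, for $\alpha$ below a universal constant (Lugosi and Mendelson, 2021).

**Theorem 5.3** (constant probability). *Let $\alpha\in(0,1/2]$ satisfy $\alpha\sqrt d\ge C$, and let $n\ge1$. Suppose that $f$ is bounded and is Bayesian $\varepsilon$-strategy-proof for every finitely supported distribution, with $\varepsilon\le\sqrt d/(4n)$. Then there is a distribution $\mathcal D=(1-t)P+tQ$, supported in the ball of radius $4\sqrt d$, such that $t\le\alpha$, $\operatorname{Cov}(P)\preceq18I$ and*
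$$\Pr_{X\sim\mathcal D^n}\big(\|f(X)-\operatorname{mean}(P)\|\ge c\,\alpha\sqrt d\big)\ge c\,\alpha .$$

*Proof.* Define a mechanism $\tilde f$ for $d$ agents. Given reports $p_1,\dots,p_d$, it draws $n$ independent samples uniformly from this list and applies $f$.

We claim that $\tilde f$ is $(n\varepsilon/d)$-strategy-proof. Fix an agent $j$ with location $x$ and a lie $x'$, and let
$$\mathcal D_\lambda=\frac1d\Big((1-\lambda)\delta_x+\lambda\delta_{x'}+\sum_{k\ne j}\delta_{p_k}\Big).$$
By the product rule and the incentive constraint for $\mathcal D_\lambda$,
$$\partial_\lambda\,\mathbb E_{\mathcal D_\lambda^n}\|f(X)-x\|=\frac1d\sum_{i=1}^n\mathbb E\big[\|f(x',x_{-i})-x\|-\|f(x,x_{-i})-x\|\big]\ge-\frac{n\varepsilon}d .$$
Integrating over $\lambda\in[0,1]$ proves the claim.

Apply Theorem 5.2 to $\tilde f$, with $d$ agents and contamination $\alpha/2$. It gives a mixture (5.1) with $\mathbb E\|\tilde f-\mu\|\ge c_1\alpha\sqrt d$. Call a sample from this mixture *good* if it has at most $\alpha d$ outliers and $\|\sum_{j=1}^dg_jg_j^\top\|\le9d$. By the Chernoff bound and (B.1) below, a sample is good with probability at least $1-2e^{-\alpha d/6}$.

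Boundedness and (B.1) give $\mathbb E\|\tilde f-\mu\|^2=O(d)$. By Cauchy–Schwarz, samples that are not good contribute $O(\sqrt d\,e^{-\alpha d/12})=O(1)$ to the expected error. Hence some good sample has expected error at least $c_1\alpha\sqrt d-O(1)$.

Let $\mathcal D$ be uniform on that sample, and let $P$ be uniform on its inliers. There are at least $d/2$ inliers, so the second-moment matrix of $P$ about $\mu$ is at most $18I$. Thus $\operatorname{Cov}(P)\preceq18I$ and $\|\operatorname{mean}(P)-\mu\|\le\sqrt{18}$. All points have norm at most $4\sqrt d$.

For $C$ large enough, the variable $\|f(X)-\operatorname{mean}(P)\|$ has expectation at least $c_1\alpha\sqrt d/2$, and it never exceeds $12\sqrt d$. It is therefore at least $c_1\alpha\sqrt d/4$ with probability at least $c_1\alpha/48$. □

## 6 A ROBUST MECHANISM WITH OPTIMAL INCENTIVES

We now show that the incentive level in Theorem 4.1 is tight up to a constant. On profiles that look nearly Gaussian, our mechanism selects a point that is close to the median in every direction, as in Lugosi and Mendelson (2019), and does so in a stable way. On other profiles, it switches gradually to the coordinate-wise median.

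Let $P_X$ be the empirical distribution of $X$. With $H$ ranging over closed halfspaces, define
$$\operatorname{disc}(X,y)=\sup_H|P_X(H)-\mathcal N(y,\Sigma)(H)|,\qquad K_\tau(X)=\{y:\operatorname{disc}(X,y)\le\tau\}.$$
Put $\operatorname{disc}(X)=\inf_y\operatorname{disc}(X,y)$ and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$.

**Lemma 6.1.** *Let $\tau\le1/3$. The set $K_\tau(X)$ is compact and convex, and every $y\in K_\tau(X)$ satisfies*
$$|\langle v,y\rangle-\operatorname{med}(X_v)|\le3\tau\|v\|_\Sigma\qquad\text{for all }v. \tag{6.1}$$
*If $X$ and $X'$ differ in one report, then $K_\tau(X)\subseteq K_{\tau+1/n}(X')$ and $|\operatorname{disc}(X)-\operatorname{disc}(X')|\le1/n$.*

*Proof.* A halfspace with normal $v$ restricts $\langle v,y\rangle$ to a closed interval, so $K_\tau(X)$ is closed and convex. Both halfspaces bounded by $\{x:\langle v,x\rangle=\operatorname{med}(X_v)\}$ have empirical mass at least $1/2$. Hence, for $v\neq0$,
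$$\Phi\big(|\langle v,y\rangle-\operatorname{med}(X_v)|/\|v\|_\Sigma\big)\le1/2+\tau\le\Phi(3\tau).$$
This gives (6.1) and compactness. The last claims hold because one report changes each $P_X(H)$ by at most $1/n$. □

For a nonempty compact convex set $K$ with support function $h_K$, the *Steiner point* is
$$\operatorname{St}(K)=\mathbb E_{v\sim\mathcal N(0,I)}[v\,h_K(v)].$$
By Gaussian integration by parts it equals $\mathbb E\nabla h_K(v)$, and so it lies in $K$. Whenever $\operatorname{disc}(X)<3\beta$, we can therefore define
$$\widehat\mu(X)=\frac1\beta\int_{3\beta}^{4\beta}\operatorname{St}(K_\tau(X))\,d\tau\ \in\ K_{4\beta}(X).$$

**Algorithm 1:** Mechanism STEINER-MEDIAN

> **Input:** a profile $X$, the covariance $\Sigma$, and a parameter $\beta\in[1/n,1/15]$.
>
> 1. Let $\lambda(X)$ be $2-\operatorname{disc}(X)/\beta$, clipped to $[0,1]$.
> 2. With probability $\lambda(X)$, return $\widehat\mu(X)$.
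> 3. Otherwise, return $\operatorname{CM}(X)$.

We use the VC inequality in the following form (see Vershynin, 2018, Section 8.3, combined with the bounded differences inequality). There is a universal $C_0\ge1$ such that, for $n$ independent samples from any distribution on $\mathbb R^d$, with probability at least $1-\delta$ every halfspace has empirical mass within $C_0\sqrt{(d+\log(1/\delta))/n}$ of its true mass.

**Theorem 6.2** (robustness with optimal incentives). *Algorithm 1 is $(42\sigma/n)$-strategy-proof. Moreover, suppose that $\beta=\alpha+C_0\sqrt{(d+\log(1/\delta))/n}\le1/15$. Then:*

- *for every $(\mathcal D,\mu)\in\mathcal H_\alpha$, the output is within $15\beta\sqrt{\|\Sigma\|}$ of $\mu$ with probability at least $1-\delta$;*
- *for $\delta=1/n$, the robust error is $O(\beta\sqrt{\|\Sigma\|})$.*

*Proof.* Let $X$ be the true profile, and let $X'$ result from a lie by an agent at $x$. Write $\lambda=\lambda(X)$ and $\lambda'=\lambda(X')$. If both vanish, the agent gains nothing. Otherwise both discrepancies are below $3\beta$, so $\widehat\mu(X)$ and $\widehat\mu(X')$ are defined.

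We first bound their distance. Let $\bar h_X(v)=\frac1\beta\int_{3\beta}^{4\beta}h_{K_\tau(X)}(v)\,d\tau$. The inclusion in Lemma 6.1 gives
$$\bar h_X(v)-\bar h_{X'}(v)\le\frac1\beta\Big(\int_{4\beta}^{4\beta+1/n}-\int_{3\beta}^{3\beta+1/n}\Big)h_{K_\tau(X')}(v)\,d\tau\le\frac{30\|v\|_\Sigma}n .$$
The last step holds because all the sets involved are nonempty subsets of $K_{5\beta}(X')$, whose width in direction $v$ is at most $30\beta\|v\|_\Sigma$ by (6.1). The same bound holds with $X$ and $X'$ exchanged. For any unit vector $e$, Cauchy–Schwarz now gives
$$\langle e,\widehat\mu(X)-\widehat\mu(X')\rangle=\mathbb E\big[\langle e,v\rangle(\bar h_X(v)-\bar h_{X'}(v))\big]\le\frac{30}n\big(\mathbb E\|v\|_\Sigma^2\big)^{1/2}=\frac{30\sigma}n .$$

Let $a,a'$ be the distances from $x$ to $\widehat\mu(X),\widehat\mu(X')$. Let $m,m'$ be its distances to $\operatorname{CM}(X),\operatorname{CM}(X')$. The agent's gain equals
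$$\lambda(a-a')+(1-\lambda)(m-m')+(\lambda-\lambda')(a'-m').$$
The first term is at most $30\sigma/n$. The second is nonpositive, since $\operatorname{CM}$ is strategy-proof. For the third, (6.1) applied to the coordinate directions gives $\|\widehat\mu(X')-\operatorname{CM}(X')\|\le12\beta\sigma$, while $|\lambda-\lambda'|\le1/(\beta n)$. The total is at most $42\sigma/n$.

For accuracy, the VC inequality gives $\operatorname{disc}(X,\mu)\le\beta$ with probability at least $1-\delta$. On that event $\lambda(X)=1$. Applying (6.1) to $\mu\in K_\beta(X)$ and $\widehat\mu(X)\in K_{4\beta}(X)$ bounds the error by $15\beta\sqrt{\|\Sigma\|}$.

The output is always within $12\beta\sigma\le\sigma$ of $\operatorname{CM}(X)$. By Lemma 4.2, the complementary event contributes at most $4\sigma^2\delta+C\sigma^2/n$ to the mean squared error. For $\delta=1/n$ this is $O(\beta^2\|\Sigma\|)$, since $\sigma^2\le d\|\Sigma\|$. □

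## 7 CONCLUSION

Robustness implies approximate strategy-proofness, but dimension-free robustness is incompatible with exact strategy-proofness. The change occurs within a constant-factor window. For standard Gaussian inliers and large $n$, the optimal error is $\Theta(\alpha\sqrt d)$ if agents may gain $0.99\sqrt d/n$, and $O(\alpha)$ if they may gain $42\sqrt d/n$.

Three questions remain open.

- First, Theorem 4.1 applies at every incentive level $(1-\xi)\sqrt d/n$. We do not know whether the constant $42$ can be lowered to match it.
- Second, Algorithm 1 uses $\Sigma$, and we have no polynomial-time implementation. It would be useful to reach the same incentive level efficiently and with unknown covariance.
- Third, for exactly Gaussian inliers and $n\gg d$, we obtain the full bound $\Omega(\alpha\sqrt d)$ only in mean square. Theorem 5.3 gives probability $\Omega(\alpha)$ for every $n$, but over a larger class of inliers. We do not know whether the same holds for Gaussians.

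## A Proof of Lemma 4.2

*Proof.* Let $\sigma_j^2=\Sigma_{jj}$. For $s\in[4\alpha,1]$, an agent has $x_{ij}-\mu_j\ge s\sigma_j$ with probability at most
$$t+(1-t)\Big(\frac12-\frac s3\Big)\le\frac12+\frac\alpha2-\frac s4\le\frac12-\frac s8 .$$
The same holds for the lower tail. By Hoeffding's inequality, $\Pr(|Z_j|\ge s\sigma_j)\le2e^{-ns^2/32}$. Integrating gives
$$\mathbb E\min\{Z_j^2,\sigma_j^2\}\le\sigma_j^2(16\alpha^2+64/n). \tag{A.1}$$

It remains to bound $T=\sum_jZ_j^2\,\mathbf 1\{|Z_j|>\sigma_j\}$. At least half of the agents satisfy $|x_{ij}-\mu_j|\ge|Z_j|$, so $Z_j^2\le\frac2n\sum_i(x_{ij}-\mu_j)^2$.

Fix $i$. If $|Z_j|>\sigma_j$, then at least $n/2-1$ of the other agents lie more than $\sigma_j$ from $\mu_j$ in coordinate $j$, all on the same side. The latter event is independent of $x_i$, and by Hoeffding's inequality it has probability at most $Ce^{-n/32}$. Hence
$$\mathbb ET\le Ce^{-n/32}\,\mathbb E\|x_1-\mu\|^2\le Cn^2e^{-n/32}\sigma^2\le C\sigma^2/n .$$
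Both claims follow from this bound, (A.1), and $\|Z\|^2\le\sum_j\min\{Z_j^2,\sigma_j^2\}+T$. □

## B Proof of Lemma 5.1

We use the following bound of Davidson and Szarek (2001). For $m$ independent standard Gaussian vectors in $\mathbb R^d$ and $u\ge0$,
$$\Pr\Big(\big\|\textstyle\sum_ig_ig_i^\top\big\|^{1/2}>\sqrt m+\sqrt d+u\Big)\le e^{-u^2/2}. \tag{B.1}$$

*Proof of Lemma 5.1.* All sums are over $i\in J$. Put
$$\chi_i=\frac{\|g_i\|^2-d}{\sqrt d},\qquad G=\Big\|\sum g_ig_i^\top\Big\|,\qquad S=\frac{|\sum\chi_i|}{\sqrt d}+\frac{\sum\chi_i^2+G}d .$$

*A deterministic bound.* Let $\zeta_i(w)=\|w+g_i\|-s(w)$ and
$$W(w)=\sum\big(\zeta_i(w)-\langle\nabla s(w),g_i\rangle\big).$$
Then $\sum q_z(y,g_i)=W(z-y)-W(z)$. Expanding $\|w+g_i\|^2-s^2$ in two ways gives
$$\zeta_i\,(\|w+g_i\|+s)=2s\zeta_i+\zeta_i^2=\sqrt d\,\chi_i+2\langle w,g_i\rangle .$$
It follows that
$$W=\frac{\sqrt d\sum\chi_i-\sum\zeta_i^2}{2s},\qquad|\zeta_i|\le|\chi_i|+2|\langle w/s,g_i\rangle| .$$
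Since $\|w/s\|\le1$, we have $\sum\zeta_i^2\le2\sum\chi_i^2+8G$. As $s\ge\sqrt d$, this gives $|W|\le4\sqrt d\,S$.

Next, let $e$ be a unit vector. Away from the finitely many points $w=-g_i$,
$$\partial_e\zeta_i=\frac{\langle e,g_i\rangle}s+\langle e,w+g_i\rangle\Big(\frac1{\|w+g_i\|}-\frac1s\Big),$$
so $|\partial_e\zeta_i|\le(|\langle e,g_i\rangle|+|\zeta_i|)/s$. Differentiating $W$ and using $|\partial_es|\le1$, we obtain
$$|\partial_eW|\le\frac1d\Big(\frac{\sqrt d}2\Big|\sum\chi_i\Big|+2\sum\zeta_i^2+\frac G2\Big)\le17S .$$
Since $W$ is continuous, it is $17S$-Lipschitz. Combining the two bounds, for every $y$,
$$\Big|\sum q_z(y,g_i)\Big|\le17\,S\min\{\|y\|,\sqrt d\}. \tag{B.2}$$

*The size of $S$.* Let $m=|J|$. The three sums in $S$ are controlled as follows.

- The sum $\sum\chi_i$ has second moment $2pn$.
- The sum $\sum\chi_i^2$ has mean $2pn$ and variance at most $pn\,\mathbb E\chi_1^4\le Cpn$.
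- With $U=(\sqrt G-\sqrt m-\sqrt d)_+$, we have $G\le3(pn+|m-pn|+d+U^2)$. Here $\mathbb E(m-pn)^2\le pn$. Also $U=0$ when $m=0$, so (B.1) gives $\mathbb EU^4\le C\Pr(m\ge1)\le Cpn$.

Therefore $S\le C(1+pn/d)+S'$ for a nonnegative variable $S'$ with $\mathbb ES'^2\le Cpn/d$.

Take expectations in (B.2). For the deterministic part of this bound on $S$, use $\mathbb E\|Y\|\le M$. For $S'$, use Cauchy–Schwarz together with $\mathbb E\min\{\|Y\|,\sqrt d\}^2\le M\sqrt d$. This gives the lemma. □
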